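# Nonlinear Residuals Which Admit the Simple Dual in Programming Problems Containing a Norm

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $r$ be a differentiable map from $R^n$ into $R^m$, where $R^m$ carries an arbitrary norm. We are concerned with the problem

$$\text{(P)}\qquad \text{minimize } f(x)+\|r(x)\| \quad\text{subject to } g(x)\ge 0,$$

in which $f$ is convex, the components of $g$ are concave, and both are differentiable on $R^n$. Write $d^T$, $A$ and $G$ for the derivatives of $f$, $r$ and $g$, and $\|\cdot\|^*$ for the dual norm. By the *simple dual* of (P) we mean the problem

$$\text{(DS)}\qquad \text{maximize } F(y,v,\lambda)=f(y)+v^Tr(y)-\lambda^Tg(y)$$

subject to

$$v^TA(y)+d(y)^T=\lambda^TG(y),\qquad \|v\|^*\le 1,\qquad \lambda\ge 0 .$$

For convex $\|r(x)\|$, Watson [8] showed that (DS) is a dual of (P) once the constraint $v^Tr(y)=\|r(y)\|$ is added. This constraint is a serious one: in unconstrained approximation, it makes finding a dual feasible point equivalent to solving (P). Watson proved that it can be omitted when $r$ is affine, and that it cannot be omitted for $r=(x^2,\,x-x^2)^T$ in the $L_1$ norm. We ask for exactly which residuals $r$ it can be omitted.

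Let $\Gamma(r)$ be the supremum of

$$F(y,v,\lambda)-f(x)-\|r(x)\|$$

over all $f$ and $g$ as above, all $x$ feasible for (P), and all $(y,v,\lambda)$ feasible for (DS). We call $r$ *admissible* if $\Gamma(r)=0$. Thus admissibility means that weak duality holds for every choice of $f$ and $g$, with $y$ ranging over all of $R^n$.

We show that the admissible residuals are precisely the affine sections of norm-preserving, nonexpansive, positively homogeneous maps of a half-space (Theorem 1). Every norm has many nonaffine ones (Theorem 5). For rational residuals without real poles, however, the answer depends on the shape of the unit sphere. Say that a normed space has a *band* if there are a two-dimensional subspace $X_0$ and a vector $e\ne0$ such that

$$\|w+te\|=\|w\|\qquad\text{whenever } w\in X_0,\ |t|\le\|w\|. \tag{1.1}$$

The unit sphere then contains a cylindrical strip which runs all the way round a central section. Our main result (Theorem 4) is that *a nonaffine admissible rational residual exists if and only if the norm has a band*. Similarly, a nonaffine rational residual with $\Gamma(r)<\infty$ exists if and only if the norm is not strictly convex. The proof also shows that a real Banach space is the target of a nonlinear homogeneous isometry if and only if it has a band (Theorem 2).

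Problem (DS) is a dual of the type introduced by Wolfe [9]. Martin [5] characterized weak Wolfe duality for a single differentiable problem by a condition of invexity type. The recent strong duality results of Vielma [7] for composite functions assume joint convexity of $f(x)+\|r(x)+u\|$ in $(x,u)$; for $f\equiv0$ this makes the graph of $r$ convex, and so forces $r$ to be affine. Admissibility turns out to mean that every Gauss–Newton model of $\|r\|$ is a global minorant. Yudin and Gasnikov [10, Assumption 4] use this property, for more general outer functions, as a hypothesis for acceleration. Our results determine its scope when the outer function is a norm.

The closest predecessor of Theorem 2 is the work of Baker [1]. He proved that isometries into strictly convex spaces are affine, and gave an example of a homogeneous isometry which is not linear. Theorem 2 identifies all the Banach spaces which can serve as the target in such an example.

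In what follows, $|\cdot|$ is the Euclidean norm, and

$$\ell_y(x)=r(y)+A(y)(x-y)$$

is the linearization of $r$ at $y$. We put $H=\{(x,t)\in R^{n+1}:t>0\}$ and

$$\hat r(x,t)=t\,r(x/t),\qquad (x,t)\in H. \tag{1.2}$$

At every positive multiple of $(y,1)$, the derivative of $\hat r$ is the linear map

$$L_y(x,t)=t\,r(y)+A(y)(x-ty), \tag{1.3}$$

and $L_y(x,1)=\ell_y(x)$.

## 2. Conditions for Admissibility

We begin by computing $\Gamma(r)$. The first half of the proof is the usual weak duality argument.

**Lemma 1.** *We have*

$$\Gamma(r)=\sup_{x,y}\big(\|\ell_y(x)\|-\|r(x)\|\big)\ \ge 0. \tag{2.1}$$

*The same value is obtained if only problems with $f\equiv0$ and one affine constraint are allowed.*

*Proof.* Let $x$ and $(y,v,\lambda)$ be feasible. Convexity and concavity give

$$f(x)\ge f(y)+d(y)^T(x-y),\qquad 0\le\lambda^Tg(x)\le\lambda^Tg(y)+\lambda^TG(y)(x-y).$$

With the equality constraint of (DS), these yield

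$$f(x)\ge f(y)-\lambda^Tg(y)-v^TA(y)(x-y)=F(y,v,\lambda)-v^T\ell_y(x).$$

Hence $F-f(x)\le\|\ell_y(x)\|$.

Conversely, given $x$ and $y$, choose $v$ with $\|v\|^*\le1$ and $v^T\ell_y(x)=\|\ell_y(x)\|$. Take $f\equiv0$, $g(z)=v^TA(y)(z-x)$ and $\lambda=1$. Then $x$ and $(y,v,\lambda)$ are feasible, and $F=\|\ell_y(x)\|$. Finally, the choice $x=y$ shows that the supremum is nonnegative. Q.E.D.

**Theorem 1.** *For differentiable $r:R^n\to R^m$, the following are equivalent.*

(1) *$r$ is admissible.*

(2) *$\|\ell_y(x)\|\le\|r(x)\|$ for all $x,y$.*

(3) *There is a seminorm $N$ on $R^{n+1}$ such that*

$$\|\hat r(p)\|=N(p),\qquad \|\hat r(p)-\hat r(q)\|\le N(p-q),\qquad p,q\in H. \tag{2.2}$$

*Proof.* Lemma 1 shows that (1) and (2) are equivalent. Assume (2), and define

$$N(p)=\sup_y\|L_yp\|,\qquad p\in R^{n+1}.$$

For $p=(x,t)\in H$ we have $L_yp=t\,\ell_y(x/t)$. Thus $\|L_yp\|\le\|\hat r(p)\|$, with equality at $y=x/t$, and so $N=\|\hat r\|$ on $H$. Every vector is a difference of two elements of $H$, so $N$ is finite everywhere and is a seminorm. If $p,q\in H$ and $\|v\|^*\le1$, the mean value theorem gives a point $y$ with

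$$v^T(\hat r(p)-\hat r(q))=v^TL_y(p-q)\le N(p-q).$$

This proves (3).

If (3) holds, difference quotients at $(y,1)$ give $\|L_yp\|\le N(p)$ for all $p$. Taking $p=(x,1)$ gives (2). Q.E.D.

*Remark.* If $r$ is admissible, then $\|r(x)\|=\sup_y\|\ell_y(x)\|$ is automatically convex. Let $x$ solve (P), with the Kuhn–Tucker constraint qualification satisfied there. By [8, Theorem 4], some triple $(x,v,\lambda)$ is feasible for (DS) and has $F=f(x)+\|r(x)\|$. By admissibility it solves (DS). Thus strong duality accompanies weak duality.

**Corollary.** *An admissible residual which vanishes at some point is affine.*

*Proof.* If $r(x_0)=0$, then $N(x_0,1)=0$. By (2.2), $\hat r(u+tx_0,t)=t\,r(x_0+u/t)$ is independent of $t>0$. Comparing $t=1$ with $t\to\infty$ gives $r(x_0+u)=A(x_0)u$. Q.E.D.

For admissible $r$, the map $\hat r$ is Lipschitz. It therefore extends continuously to the closure of $H$, where (2.2) remains true. Its boundary values are the slopes of $r$ at infinity:

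$$r_\infty(u):=\hat r(u,0)=\lim_{s\to+\infty}\frac{r(y+su)}{s}\qquad\text{for every } y. \tag{2.3}$$

If $r_\infty$ is odd, then $\hat r$ has an odd extension to the whole space. We now examine maps of this kind.

## 3. Homogeneous Isometries

In this section $Y$ is any real Banach space. We consider a seminorm $N\not\equiv0$ on $R^2$ and a map $S:R^2\to Y$ such that, for all $p,q\in R^2$ and all real $\tau$,

$$S(\tau p)=\tau S(p),\qquad \|S(p)\|=N(p),\qquad \|S(p)-S(q)\|\le N(p-q). \tag{3.1}$$

Call $p$ *regular* if $N(p)>0$ and $N$ is differentiable at $p$. The regular points form a dense cone [6, Theorem 25.5].

The argument of the next lemma is due to Figiel [3]. A similar one is applied to nonexpansive maps in [2].

**Lemma 2.** *Let (3.1) hold and let $p$ be regular. If $v\in Y^*$ has norm one and $v(S(p))=N(p)$, then $v\circ S$ is linear.*

*Proof.* For any $q$ and $\tau>0$,

$$v(S(q))\ge v(S(\tau p))-N(\tau p-q)=\tau\big(N(p)-N(p-q/\tau)\big).$$

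Letting $\tau\to\infty$ gives $v(S(q))\ge N'(p)q$. Replacing $q$ by $-q$ gives the opposite inequality. Q.E.D.

Godefroy and Kalton [4] obtained a linear isometry from a nonlinear one by averaging derivatives. We use their idea with weights which depend on the direction of differentiation. The weights are chosen so that every direction produces the same vector $e$.

**Lemma 3.** *If $S$ satisfies (3.1) and is not linear, then $Y$ has a band.*

*Proof.* If $N(k)=0$ for some $k\ne0$, then $S(\alpha q+\beta k)=\alpha S(q)$ for all $q,\alpha,\beta$, and $S$ is linear. Hence $N$ is a norm.

Put $p(\theta)=(\cos\theta,\sin\theta)^T$ and $\rho(\theta)=S(p(\theta))$. Integrals without limits are over $[0,2\pi]$. The function $\rho$ is Lipschitz, and $\rho(\theta+\pi)=-\rho(\theta)$, so its Fourier coefficients of even order vanish. If those of odd order $j\ge3$ vanished too, we would have $\rho=a\cos\theta+b\sin\theta$, and $S$ would be linear. Thus for some odd $j\ge3$, and for $\chi(\theta)$ equal to $\cos j\theta$ or $\sin j\theta$,

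$$e=\int\chi\rho\,d\theta\ne0.$$

Define a linear map $L:R^2\to Y$ by

$$Lp=\frac1\pi\int p^Tp(\theta)\,\rho(\theta)\,d\theta .$$

We shall prove that

$$\|Lp+te\|=N(p)\qquad\text{for } |p|=1,\ |t|\le 1/(2\pi). \tag{3.2}$$

Fix $p=p(\alpha)$, write $c=\cos(\theta-\alpha)$ and $s=\sin(\theta-\alpha)$, and let

$$\psi(\theta)=\frac1{s^2}\int_\alpha^\theta\chi(\tau)\sin(\tau-\alpha)\,d\tau .$$

The integrand contains only the nonzero even frequencies $j\pm1$. The integral is therefore $\pi$-periodic, and it vanishes, together with its derivative, at every zero of $s$. Hence $\psi$ is smooth and $\pi$-periodic. For $|\theta-\alpha|\le\pi/2$ the integral has modulus at most $1-c\le s^2$, so $|\psi|\le1$ everywhere. Differentiating $s^2\psi$ gives

$$2c\psi+s\psi'=\chi .$$

For a Lipschitz $2\pi$-periodic real function $\sigma$, put $D\sigma=c\sigma-s\sigma'$. Integration by parts gives

$$\int D\sigma\,d\theta=2\int c\sigma\,d\theta,\qquad \int\psi\,D\sigma\,d\theta=\int(2c\psi+s\psi')\sigma\,d\theta=\int\chi\sigma\,d\theta. \tag{3.3}$$

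For $\sigma=c$ we have $D\sigma=1$, so $\int\psi\,d\theta=\int\chi c\,d\theta=0$. Consequently

$$\mu=\frac1{2\pi}+t\psi$$

is a probability density whenever $|t|\le1/(2\pi)$.

Now let $v\in Y^*$ have norm one, and take $\sigma=v\circ\rho$. By (3.3),

$$v(Lp+te)=\int\mu\,D\sigma\,d\theta. \tag{3.4}$$

Wherever $\sigma'(\theta)$ exists, the homogeneous function $v\circ S$ has gradient $\sigma(\theta)p(\theta)+\sigma'(\theta)p'(\theta)$ at $p(\theta)$. Its derivative there in the direction $p$ is thus $D\sigma(\theta)$. By (3.1), $D\sigma\le N(p)$ almost everywhere, and (3.4) gives $\|Lp+te\|\le N(p)$.

If $p$ is regular, choose $v$ as in Lemma 2. Then $v\circ S$ is linear, so $D\sigma\equiv v(S(p))=N(p)$, and (3.4) gives $\|Lp+te\|\ge N(p)$. This proves (3.2) for regular $p$. Since $L$ and $e$ do not depend on $p$, it holds for all $|p|=1$ by continuity.

The case $t=0$ of (3.2) shows that $X_0=L(R^2)$ is two-dimensional. With $K=\max_{|p|=1}N(p)$, condition (1.1) holds for $X_0$ and the vector $e/(2\pi K)$. Q.E.D.

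The converse uses a construction of the same kind as Baker's example [1], with a rational function.

**Lemma 4.** *Let (1.1) hold, and let $a,b$ be a basis of $X_0$. For small $\varepsilon>0$, the nonlinear map*

$$S(x,t)=xa+tb+\varepsilon\frac{t^3}{x^2+t^2}\,e,\qquad S(0,0)=0,$$

*satisfies $\|S(p)-S(q)\|=N(p-q)$ for the norm $N(x,t)=\|xa+tb\|$. In particular, it satisfies (3.1).*

*Proof.* The function $\varphi=t^3/(x^2+t^2)$ is homogeneous of degree one and smooth away from the origin, so it is Lipschitz. Choose $\varepsilon$ so that $\varepsilon|\varphi(p)-\varphi(q)|\le N(p-q)$, and apply (1.1) to $S(p)-S(q)$. Q.E.D.

A map $U$ between real normed spaces is *homogeneous* if $U(\tau x)=\tau U(x)$ for all real $\tau$. Isometries are not required to be surjective.

**Theorem 2.** *Let $Y$ be a real Banach space. Every homogeneous isometry from a real normed space into $Y$ is linear if and only if $Y$ has no band.*

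*Proof.* A homogeneous isometry which is not additive fails to be additive on some two-dimensional subspace. Its restriction to that subspace satisfies (3.1), so Lemma 3 provides a band. The converse is Lemma 4. Q.E.D.

## 4. Duality for Rational Residuals

We return to $R^m$. Oddness of $r_\infty$ in a single direction already restricts $r$ on every line in that direction.

**Theorem 3.** *Let $r$ be admissible, and let $u$ satisfy $r_\infty(-u)=-r_\infty(u)$. Then*

$$\|r(y)+sA(y)u\|=\|r(y+su)\|\qquad\text{for all } y\in R^n,\ s\in R. \tag{4.1}$$

*If the norm has no band, then $r(y+su)=r(y)+s\,r_\infty(u)$ for all $y$ and $s$.*

*Proof.* Fix $y$. With $N$ as in Theorem 1, put

$$N_0(s,t)=N(ty+su,t),\qquad S(s,t)=\hat r(ty+su,t)\quad(t\ge0).$$

If $N_0\equiv0$, then $r$ vanishes on the line $y+su$, and both conclusions are immediate. Suppose that $N_0\not\equiv0$.

By hypothesis, $S(s,0)=s\,r_\infty(u)$ for all real $s$. We may therefore extend $S$ to $R^2$ by $S(-p)=-S(p)$. The extension is homogeneous, and $\|S(p)\|=N_0(p)$. By (2.2), the inequality $\|S(p)-S(q)\|\le N_0(p-q)$ holds in each of the half-planes $t\ge0$ and $t\le0$. It follows for all $p,q$ on dividing the segment $[p,q]$ where it meets $t=0$. Thus $S$ and $N_0$ satisfy (3.1).

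The derivative of $S$ at $(0,1)$ is $\Lambda(s,t)=t\,r(y)+sA(y)u$, and $\|\Lambda p\|\le N_0(p)$. For regular $p$, choose $v$ as in Lemma 2. The linear function $v\circ S$ coincides with its derivative $v\circ\Lambda$, so $v(\Lambda p)=N_0(p)$. Hence $\|\Lambda p\|=N_0(p)$ on a dense set, and so everywhere. The choice $p=(s,1)$ gives (4.1).

If there is no band, then $S$ is linear by Lemma 3. The last assertion is the identity $S(s,1)=S(0,1)+sS(1,0)$. Q.E.D.

We call $r$ *rational* if each component is a quotient of polynomials whose denominator has no zero in $R^n$.

**Theorem 4.** *Fix $n\ge1$ and a norm on $R^m$.*

(1) *A rational $r$ is admissible if and only if $\|\ell_y(x)\|=\|r(x)\|$ for all $x,y$.*

(2) *Every admissible rational $r$ is affine if and only if the norm has no band.*

(3) *Every rational $r$ with $\Gamma(r)<\infty$ is affine if and only if the norm is strictly convex.*

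*Proof.* Suppose first that $r$ is rational and $\Gamma(r)<\infty$. By (2.1),

$$\|A(y)u\|=\|\ell_y(u)-\ell_y(0)\|\le\|r(u)\|+\|r(0)\|+2\Gamma(r), \tag{4.2}$$

so $A$ is bounded and $r$ is Lipschitz. Division of polynomials then shows that, on any line,

$$r(z+su)=sa+b+w(s),\qquad w(s)\to0\ \text{ as } s\to\pm\infty. \tag{4.3}$$

If $r$ is admissible, (4.3) gives $r_\infty(\pm u)=\pm a$, so Theorem 3 applies to every $u$. Taking $u=x-y$ and $s=1$ in (4.1) proves necessity in (1). Sufficiency follows from Theorem 1.

If there is no band, Theorem 3 shows that an admissible rational $r$ is affine on every line, and hence affine. If there is a band, take $S$ from Lemma 4 and put

$$r(x)=S(x_1,1)=x_1a+b+\frac{\varepsilon}{1+x_1^2}\,e .$$

Then $\hat r(x,t)=S(x_1,t)$ satisfies (2.2), so this nonaffine $r$ is admissible. This proves (2).

For (3), let the norm be strictly convex and $\Gamma(r)<\infty$, and consider (4.3). Apply (2.1) with $y=z+su$ and $x=z+\tau u$, divide by $\tau$, and let $\tau\to\infty$. We obtain

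$$\|a+w'(s)\|\le\|a\|\qquad\text{for all } s.$$

Choose $v$ with $\|v\|^*\le1$ and $v^Ta=\|a\|$. Then $v^Tw'\le0$. Since $v^Tw$ tends to zero at both ends of the line, $v^Tw'\equiv0$. Every point of the segment from $a$ to $a+w'(s)$ therefore has norm $\|a\|$, and strict convexity gives $w'\equiv0$. Thus $r$ is affine on every line, and so affine.

If the norm is not strictly convex, choose $a$ and $e\ne0$ with $\|a+te\|=1$ for $|t|\le1$. Put

$$r(x)=x_1a+\varphi(x_1)e,\qquad \varphi(s)=\frac{s}{1+s^2}.$$

Then $\|r(x)\|=|x_1|$, which is convex, and

$$\ell_y(x)=x_1\big(a+\varphi'(y_1)e\big)+\frac{2y_1^3}{(1+y_1^2)^2}\,e .$$

Both $|\varphi'|$ and the modulus of the last coefficient are at most one. Hence $\Gamma(r)\le\|e\|$, although $r$ is not affine. Q.E.D.

*Remark.* Parts (1) and (2) remain true if "rational" is replaced by "differentiable, and differing from an affine map by $o(|x|)$ as $|x|\to\infty$". Indeed, $r_\infty$ is then linear, and the example used for (2) belongs to this class. Also, (4.2) shows that in every norm $\Gamma(r)=\infty$ for each nonaffine polynomial $r$. This includes the example in [8].

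Theorem 4 separates the classical norms into three cases.

(a) The $L_p$ norms with $1<p<\infty$ are strictly convex. Every nonaffine rational residual therefore has $\Gamma(r)=\infty$.

(b) The $L_1$ norm has no band. Given $X_0$ and $e\neq0$, choose $i$ with $e_i\ne0$, and a nonzero $w\in X_0$ with $w_i=0$. Then $\|w+te\|_1$ is the sum of $|te_i|$ and a convex function of $t$, so it is not constant near $t=0$. Thus every nonaffine rational residual has $\Gamma(r)>0$, although for $m\ge2$ the value can be finite.

(c) The $L_\infty$ norm has a band when $m\ge3$. Let $X_0$ be spanned by the first two coordinate vectors, and let $e$ be the third.

**Example.** In the $L_\infty$ norm, $r(x)=\big(x,\ 1,\ 1/(2+2x^2)\big)^T$ is admissible. The third component of $\ell_y(x)$ is

$$\frac{1+3y^2-2xy}{2(1+y^2)^2}.$$

Its modulus is at most $\max(1,|x|)=\|r(x)\|$, because

$$2(1+y^2)^2-(1+3y^2+2|y|)=(1-|y|)^2+2y^4\ge0 .$$

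## 5. Residuals with Even Behaviour at Infinity

By Theorem 4(1), an admissible rational residual always has the same norm function as an affine one. This rigidity comes from the oddness of $r_\infty$. When $r_\infty$ is even there is a large supply of nonaffine admissible residuals, whatever the norm.

**Theorem 5.** *Let $\Theta:R^{n+1}\setminus\{0\}\to R^m$ be twice continuously differentiable, with $\Theta(\tau p)=\Theta(p)$ for all real $\tau\ne0$. For every norm on $R^m$ there is a constant $K$ such that, whenever $\|b\|>K$, the residual*

$$r(x)=\sqrt{1+|x|^2}\,\big(b+\Theta(x,1)\big)$$

*is admissible and is not affine on any line.*

*Proof.* Put $W(p)=|p|\Theta(p)$ and $T(p)=|p|b+W(p)$. Then $T$ is even and agrees with $\hat r$ on $H$. Let $C_0=\max\|\Theta\|$. Let $C_1$ bound $\|W''(p)(h,h)\|$ for $|h|=1$ and $2^{-1/2}\le|p|\le1$. We take $K=2C_0+C_1$.

Let $|p|=|q|=1$ and $p^Tq\ge0$, and put $\delta=1-p^Tq=\tfrac12|p-q|^2\in[0,1]$. The segment $[p,q]$ lies in the shell just described. Since $W'(q)q=W(q)$, Taylor's theorem gives $\|W(p)-W'(q)p\|\le C_1\delta$. Now

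$$T'(q)p=(1-\delta)T(p)+\delta W(p)+\big(W'(q)p-W(p)\big),$$

and $\|T(p)\|\ge\|b\|-C_0>C_0+C_1$. Therefore

$$\|T'(q)p\|\le(1-\delta)\|T(p)\|+\delta(C_0+C_1)\le\|T(p)\|.$$

If $p^Tq<0$, we apply this to $-p$ and use the evenness of $T$. By homogeneity, $\|T'(q)p\|\le\|T(p)\|$ for all nonzero $p,q$. With $p=(x,1)$ and $q=(y,1)$, this is condition (2) of Theorem 1.

Finally, $r_\infty(-u)=r_\infty(u)=T(u,0)\ne0$ for $u\ne0$. Hence $r$ is not affine on any line. Q.E.D.

For instance, $\Theta(x,1)$ may be $Q(x)/(1+|x|^2)^k$, where $Q$ is any polynomial map of degree at most $2k$. Thus one square root is enough to destroy the conclusion of Theorem 4(2).

Again, let $h$ be any $C^2$ map with compact support, and take $\Theta(x,t)=|t|\,h(x/t)/|(x,t)|$, with value zero at $t=0$. Then $h(x)+b\sqrt{1+|x|^2}$ is admissible for all sufficiently large $\|b\|$.

For the Euclidean norm we can say exactly how far the direction of an admissible residual may turn along a line.

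**Theorem 6.** *Let $R^m$ have the Euclidean norm. If $r$ is admissible and has no zero on a given line, then the curve traced by $r/|r|$ along that line has length at most $\pi$. Conversely, let $\gamma$ be any differentiable curve on the unit sphere, defined on $(-\pi/2,\pi/2)$, with $|\gamma'|\le1$. Then*

$$r(x)=\sqrt{1+x^2}\;\gamma(\arctan x)$$

*is admissible. In particular, the bound $\pi$ is attained when $m\ge2$.*

*Proof.* Condition (2) of Theorem 1 is inherited by restrictions to lines, so we may assume $n=1$. If the seminorm $N$ vanishes at a nonzero point $(x,t)$, then $t=0$, because $r$ has no zero. In that case $r$ is constant by (2.2). We may thus suppose that $N$ is a norm. Its unit ball has area

$$V=\int_{-\infty}^\infty\frac{dy}{N(y,1)^2}=\int_{-\infty}^\infty\frac{dy}{|r(y)|^2}.$$

By (1.3), $L_y$ multiplies areas by $J(y)$, the area of the parallelogram spanned by $r(y)$ and $r'(y)$. It maps the unit ball of $N$ into a Euclidean unit disc, so $J(y)V\le\pi$. The speed of $r/|r|$ is $J/|r|^2$, and its integral is therefore at most $\pi$.

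For the converse, write $p=|p|(\sin\theta,\cos\theta)$, so that $\hat r(p)=|p|\gamma(\theta)$. The derivative of $\hat r$ takes the radial and angular unit vectors to the orthogonal vectors $\gamma$ and $\gamma'$, each of length at most one. Hence $|L_yp|\le|p|=|\hat r(p)|$ for $p\in H$, and Theorem 1 applies. A curve $\gamma$ of unit speed has length $\pi$. Q.E.D.

## References

1. J. A. Baker, Isometries in normed spaces, *Amer. Math. Monthly* **78** (1971), 655–658.
2. B. Cascales, V. Kadets, J. Orihuela, and E. J. Wingler, Plasticity of the unit ball of a strictly convex Banach space, *Rev. R. Acad. Cienc. Exactas Fís. Nat. Ser. A Mat.* **110** (2016), 723–727.
3. T. Figiel, On non-linear isometric embeddings of normed linear spaces, *Bull. Acad. Polon. Sci. Sér. Sci. Math. Astronom. Phys.* **16** (1968), 185–188.
4. G. Godefroy and N. J. Kalton, Lipschitz-free Banach spaces, *Studia Math.* **159** (2003), 121–141.
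5. D. H. Martin, The essence of invexity, *J. Optim. Theory Appl.* **47** (1985), 65–76.
6. R. T. Rockafellar, "Convex Analysis," Princeton Univ. Press, Princeton, N.J., 1970.
7. J. P. Vielma, Convex analysis for composite functions without K-convexity, arXiv:2601.10843, 2026.
8. G. A. Watson, A class of programming problems whose objective function contains a norm, *J. Approximation Theory* **23** (1978), 401–411.
9. P. Wolfe, A duality theorem for non-linear programming, *Quart. Appl. Math.* **19** (1961), 239–244.
10. N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355, 2026.
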